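# Pre-Planning Many Service Chains: A Square-Root Law for Online VNF Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtualized network functions (VNFs) let an operator add and remove instances as traffic changes, at an operational cost per time slot and a deployment cost per launch. For one service chain, Wang et al. pre-plan the placement and obtain the competitive ratio $e/(e-1)$ without migration. Planning each of $S$ chains separately retains this ratio, but takes $S$ times the $U$ servers of the offline optimum. We ask how many servers are really needed.

Suppose that chains share no VNF type and that, within each chain, deployment costs are proportional to operational costs. Then $1.78\sqrt S\,U+4I$ servers suffice, still without migration, where $I$ is the number of types. For some such systems, with long chains, many resource types and large $U$, no factor below $\lfloor\sqrt S\rfloor/2$ suffices. For arbitrary sharing and costs, with at most $L$ types per chain, $1.78\sqrt{SL}\,U+4I$ servers suffice. If $U\ge SL$ and migration is allowed, $O(\sqrt{S\log(2S)/\epsilon})\,U$ servers give the ratio $e/(e-1)+\epsilon$. The algorithms are randomized, and we place no limit on their running time.

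## I. Introduction

In a virtualized network, firewalls, intrusion detectors and load balancers run as software instances on commodity servers. Traffic visits them in sequences called service chains. When traffic falls, the operator can keep paying for an idle instance, or remove it and risk paying to launch it again. The instances must also fit on the servers, and moving one to make room costs another launch.

Wang, Wu, Le, Liu, Li and Lau [1] separate these two difficulties for a single chain. They pack the largest supportable demand in advance and use only positions from that packing. What remains is ski rental, with ratio $e/(e-1)$. Several chains have no largest demand vector, and for that case [1] proves the ratio $1+\max_i\varphi_i/\phi_i$, where $\varphi_i$ and $\phi_i$ are the deployment and operational costs of type $i$.

Spare servers offer a way back to the single-chain guarantee, since an empty server costs nothing in this model. If the offline optimum has $U$ servers, one can pre-plan each of $S$ chains on its own $U$ servers. This raises the following question.

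*By what factor must the datacenter grow before $S$ service chains can be scaled online as competitively as one?*

We make three contributions.

*First*, we give an $e/(e-1)$-competitive algorithm that never migrates an instance and uses $1.78\sqrt D\,U+4I$ servers. Here $D$ counts the classes of VNF types that scale in lockstep. It equals $S$ when chains share no type and $\varphi_i/\phi_i$ is constant along each chain, and it is always at most $SL$. Our pre-planning step computes a partial placement together with a price for each type.

*Second*, we treat long chains with arbitrary sharing and costs. For $U\ge SL$, an algorithm that may migrate achieves $e/(e-1)+\epsilon$ with $16\sqrt{S\ln(1+2\kappa)/\epsilon}\;U$ servers, where at most $\kappa$ chains share any type.

*Third*, we show that the square root is necessary when chain length and the number of resource types are unrestricted. With $o(\sqrt S)\,U$ servers, the worst-case ratio is at least $(e+1)/(e-1)-o(1)$. This holds even with identical costs and no sharing.

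## II. Related Work

### A. Online Scaling and Caching

The closest work is [1], whose model and two-stage design we follow. Jia et al. [2] scale several chains across datacenters by regularization and rounding, in a formulation without per-server packing constraints. Luo and Wu [3] give an online algorithm for several chains in one capacitated datacenter. We know of no earlier bound sublinear in $S$ on the server factor needed for the ratio $e/(e-1)$.

Keeping idle instances is a form of caching. For a single cache with rental costs, Khare and Young [4] combine a ski-rental algorithm with a caching algorithm and obtain the sum of their ratios. Doron-Arad and Naor [5] study paging under general monotone feasibility constraints, without rent or a cost for rearranging the cache.

### B. Techniques We Build On

Our deadline distribution is that of Karlin et al. [6]. The aging rule in Section IV adapts primal-dual weighted paging [7]. Rounding a fractional provisioning schedule without loss appears in [8]. Random eviction with probability inverse to weight is due to Raghavan and Snir [9], and our prices come from the Eisenberg–Gale program [10].

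Square-root bounds are known for universal set cover [11] and for affine policies in robust optimization [12], where a static part is balanced against an adaptive one. We use the same balance. The additional difficulty is that the optimum can keep just the expensive instances of an idle chain, so our plan must compete with placements that correspond to no traffic vector.

## III. Problem Model

### A. System Model

There are $S$ chains and $I$ VNF types. Chain $s$ receives traffic $\alpha^s(t)$ in slot $t$, and one unit of this traffic occupies $a_{is}\ge0$ instances of type $i$. As in [1, Theorem 1], the required number of instances is
$$n_i(t)=\Big\lceil\sum_s a_{is}\alpha^s(t)\Big\rceil .$$
Chain $s$ *uses* type $i$ if $a_{is}>0$. Each chain uses between $1$ and $L$ types, and each type is used by between $1$ and $\kappa$ chains. Thus $I\le SL$.

Servers are identical, with capacity $C_r$ of resource $r\in[R]$. An instance of type $i$ consumes $c_{ir}$ of it. Every type consumes some resource and fits on an empty server. A *pattern* is a vector $V\in\mathbb Z_{\ge0}^I$ with $\sum_iV_ic_{ir}\le C_r$ for all $r$. A server assigned pattern $V$ offers $V_i$ *positions* for type $i$, which may be left empty.

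Let $P$ be the convex hull of the patterns. It is closed under decreasing coordinates within $\mathbb R_{\ge0}^I$. We choose the unit of traffic of chain $s$ so that $a^s=(a_{is})_i$ lies in $P$ and no larger multiple does.

### B. Problem Formulation

A solution runs $x_{ui}(t)$ instances of type $i$ on server $u$, starting from $x(0)=0$. The content of each server must be a pattern, and $\sum_ux_{ui}(t)\ge n_i(t)$ must hold. The cost is
$$\sum_{t,u,i}\Big(\phi_ix_{ui}(t)+\varphi_i[x_{ui}(t)-x_{ui}(t-1)]^+\Big),$$
where $\phi_i,\varphi_i>0$.

We consider finite inputs that $U$ servers can serve, and write OPT for the optimal offline cost on $U$ servers. An online algorithm knows the system and $U$, but neither future traffic nor the horizon. It may have more servers. It is *$c$-competitive* if its expected cost is at most $c\cdot\mathrm{OPT}$ on every such input. Bounds on its number of servers must hold with probability one.

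Throughout,
$$\Delta_i=\frac{\varphi_i}{\phi_i},\qquad\gamma=\frac e{e-1},\qquad G(x)=\frac{e-e^x}{e-1}\quad(0\le x\le1).$$
The function $G$ decreases from $1$ to $0$ and satisfies
$$1-G(x)+\int_0^xG=\gamma x.\tag{1}$$

### C. Simplifying the Offline Benchmark

Let $z_i(t)$ be the number of type-$i$ instances in a fixed optimal solution. Then $n(t)\le z(t)\in UP$, and in particular $\alpha^s(t)\le U$.

A *unit* is a pair $(i,j)$ with $j\ge1$. It is *busy* in slot $t$ if $j\le n_i(t)$, and *held* if $j\le z_i(t)$. A *gap* of a unit is the possibly empty run of slots between two consecutive busy slots, or after the last one. A gap between two busy slots is *kept* if the unit is held throughout it. All other gaps are *unkept*.

We charge to a gap its operational cost and any deployment that restores the unit by the next busy slot. The first deployment of a unit is charged to its last gap. Ignoring the optimum's migrations gives
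$$\mathrm{OPT}\ge\sum_{(i,j)}\Big(\phi_i\cdot\#\{\text{slots that are busy or in kept gaps}\}+\varphi_i\cdot\#\{\text{unkept gaps}\}\Big).\tag{2}$$

The next lemma turns points of $P$ into servers.

**Lemma 1.** *Let $v\in P$ have $\ell$ nonzero coordinates. There are multisets of patterns $M_v(y)$, increasing in $y\ge0$, such that $M_v(y)$ has at most $y+\ell$ members and their sum is at least $yv$.*

*Proof.* Minimize $\sum_V\mu_V$ over $\mu\ge0$ subject to the $\ell$ nontrivial constraints of $\sum_V\mu_VV\ge v$. A basic optimum has value at most $1$ and at most $\ell$ nonzero entries. Take $\lceil y\mu_V\rceil$ copies of each $V$. ∎

## IV. Pre-Planning with Prices

### A. The Pre-Planning Step

We reserve about $mU$ servers permanently, with $Up_i$ positions for type $i$. Demand beyond these positions goes to servers allocated on the fly. To limit the latter, we give type $i$ a price $\pi_i$ and cap the total price of our instances. Under this cap, the *patience* $\tau_i=\varphi_i/\pi_i$ determines how long an idle instance survives.

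The prices must meet two opposing requirements. Every offline placement must be cheap, so that the cap costs us nothing. Also, if the reserved positions cover a type poorly, then the types of its chain that survive at least as long must be expensive enough to pay for the overflow.

Let $g:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$. Call $B$ a *budget* for $g$ if
$$\sum_{k=1}^{\ell}\frac{g(r_k)-g(r_{k-1})}{r_k}\le B\quad\text{whenever }0=r_0<r_1\le\dots\le r_\ell\text{ and }\ell\le L.$$
For piecewise smooth $g$, the integral $\int_0^\infty g'(r)\,dr/r$ is a budget.

**Theorem 2.** *Let $B$ be a budget for $g$, let $m,\eta>0$, and put $h=(SB+\eta)/m$. There are a positive vector $p\in mP$, prices $\pi_i>0$, and shares $\pi_{is}\ge0$ with $\sum_s\pi_{is}\le\pi_i$, such that*
$$\langle\pi,v\rangle\le h\quad\text{for all }v\in P,\tag{3}$$
$$\sum_{j:\,\tau_j\ge\tau_i}\pi_{js}a_{js}\ge g(a_{is}/p_i)\quad\text{for all }i,s.\tag{4}$$

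Appendix A proves this by a fixed-point argument.

### B. Ski Rental under a Price Cap

Algorithm 1 decides how many instances to run. Each unit has an *age*, initially $1$ and always capped at $1$. We write $y_i=\sum_jG(\text{age of }(i,j))$.

> **Algorithm 1: Instance counts.** Draw $\zeta$ uniformly from $[0,1)$ once. In each slot:
> 1. Set the age of every busy unit to $0$. Add $1/\Delta_i$ to the age of every other unit of type $i$.
> 2. While $\langle\pi,y\rangle>\gamma hU$, advance an auxiliary clock $\Theta$ continuously, and age each non-busy unit of type $i$ at rate $1/\tau_i$.
> 3. Output $x_i(t)=\lfloor y_i+\zeta\rfloor$.

Step 2 terminates because $\langle\pi,n(t)\rangle\le hU$.

**Theorem 3.** *For any positive prices satisfying (3), Algorithm 1 ends every slot with $n_i\le x_i\le\lceil y_i\rceil$ and $\langle\pi,y\rangle\le\gamma hU$. Moreover,*
$$\mathbb E\sum_{t,i}\Big(\phi_ix_i(t)+\varphi_i[x_i(t)-x_i(t-1)]^+\Big)\le\gamma\,\mathrm{OPT}.$$

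See Appendix B for the proof.

## V. Online Algorithm without Migration

Two types are *in lockstep* if their rows $(a_{is})_s$ are proportional and their ratios $\Delta_i$ are equal. Let $D\le I\le SL$ be the number of lockstep classes. Call a system *separated* if its chains share no type and $\Delta_i$ is constant along each chain. In that case $D=S$.

The demands within a class depend on one linear combination of the traffic rates. We may therefore treat each class as a chain, with that combination, suitably rescaled, as its rate. This gives a separated system of $D$ chains with the same demands and the same OPT.

Apply Theorem 2 to this system with $g(r)=(1-1/r)^+$, which has budget $\int_1^\infty r^{-3}dr=1/2$. Run Algorithm 1 and use two kinds of servers.

- The *permanent* servers carry the patterns $M_{p/m}(mU)$. We add two single-position servers per type.
- Chain $s$ has *overflow* servers carrying $M_{a^s}(o_s)$, where $o_s=\sum_{i:\,a_{is}>0}\pi_iy_i$. A pattern takes a free server when it enters this multiset and releases the server when it leaves.

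List the positions of each type once and for all: permanent positions first, then overflow positions in their order of appearance as $o_s$ grows. In slot $t$, fill the first $x_i(t)$ positions of type $i$.

**Theorem 4.** *For every system and every $U$, this algorithm with suitable $m$ and $\eta$ is feasible and $e/(e-1)$-competitive. It never migrates an instance and uses at most $1.78\sqrt D\,U+4I$ servers.*

See Appendix C for the proof.

## VI. Online Algorithm for Long Chains with Shared VNFs

When chains are long, $D$ can be much larger than $S$. We now allow migration, and in return the server factor no longer grows with $L$.

Assume $U\ge SL$ and $0<\epsilon\le1$. Apply Theorem 2 to the original chains with
$$g(r)=\min\Big\{1,\Big(r-\frac1{2\kappa}\Big)^+\Big\},\qquad B=\min\{L,\ln(1+2\kappa)\}.$$
The logarithm is the integral budget, and $L$ is a budget because $g(r)\le r$. Take $\eta=0.01$ and $m=\sqrt{48(SB+\eta)/\epsilon}$, so that $m=48h/\epsilon$.

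The permanent servers carry $M_v((m+1)U)$, where $v=(p+\frac1S\sum_sa^s)/(m+1)\in P$. The other servers are grouped into *cells*. Cell $k$ has $\sigma_k$ servers, a patience $\tau(k)$, and a rate vector $\theta^k$. Its patterns sum to at least $\sum_s\theta^k_sa^s$.

Let $\hat\tau_i$ be $\tau_i$ rounded down to a power of two. Type $i$ may use the permanent servers and the cells with $\tau(k)\ge\hat\tau_i$. Define
$$H_s(\theta)=\max\{\tau(k):\theta^k_s\ge\theta\},\qquad\max\emptyset=0.$$
Chain $s$ is *exposed* for type $i$ if it uses $i$, $\alpha^s>U/S$, and $H_s(\alpha^s)<\hat\tau_i$. Type $i$ is *short* if $\sum_sa_{is}\alpha^s>Up_i$, where the sum is over the chains exposed for $i$.

> **Algorithm 2: Scaling with cells.** Draw $\xi\in[0,1]$ once, with $\Pr[\xi>x]=G(x)$. In slot $t$:
> 1. While some type $i$ is short, do (a) and then (b).
>    - (a) Open a cell of patience $\hat\tau_i$. If some chain $s$ exposed for $i$ has $g(a_{is}/p_i)=1$, use the patterns $M_{a^s}(2\alpha^s)$, with rate $2\alpha^s$ for $s$ and $0$ for other chains. Otherwise use two copies of a packing of $n(t)$ on $U$ servers, with rate vector $2\alpha$.
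>    - (b) While $\sum_k\sigma_k>mU$, evict a cell chosen with probability proportional to $1/\tau(k)$, destroying its instances.
> 2. Remove type-$i$ instances until at most $\max\{n_i(t'):t-\xi\Delta_i\le t'\le t\}$ remain.
> 3. If fewer than $n_i(t)$ remain, deploy the missing ones in free positions that type $i$ may use.

New cells receive physical servers only after Step 1 ends.

**Theorem 5.** *For every system, every $U\ge SL$ and every $0<\epsilon\le1$, Algorithm 2 is feasible and $(e/(e-1)+\epsilon)$-competitive. It uses at most*
$$16\sqrt{S\min\{L,\ln(1+2\kappa)\}/\epsilon}\;U$$
*servers.*

See Appendix D for the proof.

## VII. Tightness of the Bounds

We construct a system in which a well-filled server commits to the chains that can join it later. The optimum knows which chains will come. An online algorithm must guess, and a wrong guess can be repaired only by removing instances.

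**Theorem 6.** *Let $K=\lfloor\sqrt S\rfloor$ and $\delta>0$. There is a separated system of $S$ chains, with the same costs for all types, for which the following holds for all sufficiently large $U$. For $\beta\le K/2$, every randomized online algorithm with at most $\beta U$ servers has competitive ratio at least*
$$\frac e{e-1}+\frac{1-2\beta/K}{e-1}-\delta .$$
*This remains true if an additive constant is allowed in the definition of competitiveness.*

Appendix E contains the proof. The types in the construction do not depend on $U$, so an additive term such as $4I$ servers does not affect the conclusion. Together with Theorem 4, we obtain the following.

**Corollary 7.** *Let $\beta^*(S)$ be the infimum of the $\beta$ such that every separated system of $S$ chains has, for all large $U$, an $e/(e-1)$-competitive algorithm with $\beta U$ servers. Then*
$$\tfrac12\lfloor\sqrt S\rfloor\le\beta^*(S)\le1.78\sqrt S .$$

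For $100$ chains the factor lies between $5$ and $17.8$, whereas separate pre-planning uses $100$.

The construction has long chains and very many resource types. Some growth of $R$ is unavoidable. To see this, let $\nu_i$ be the largest number of type-$i$ instances that fit on one server. The prices $\pi_i=1/\nu_i\le2\max_rc_{ir}/C_r$ satisfy (3) with $h=2R$. Run Algorithm 1 and give each type its own stack of servers. By Theorem 3, this achieves the ratio $\gamma$ with at most $2\gamma RU+I$ servers. Hence any system that requires a factor $\Omega(\sqrt S)$ has $R=\Omega(\sqrt S)$.

## VIII. Concluding Remarks

Pre-planning extends to many chains once the plan includes prices. For separated systems, the worst-case server factor that recovers the single-chain ratio is $\Theta(\sqrt S)$. For arbitrary costs and bounded sharing, Theorems 5 and 6 give the same order for the ratio $e/(e-1)+\epsilon$, for each fixed $0<\epsilon<1/(e-1)$ and large $U$.

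A gap of $\sqrt{\log S}$ remains when chains are both long and heavily shared. Our lower bound does not cover chains of bounded length. We also give no efficient method for computing the prices, although they are computed only once, before any traffic arrives.

## References

[1] X. Wang, C. Wu, F. Le, A. Liu, Z. Li and F. Lau, "Online VNF scaling in datacenters," IEEE CLOUD, 2016. arXiv:1604.01136.

[2] Y. Jia, C. Wu, Z. Li, F. Le and A. Liu, "Online scaling of NFV service chains across geo-distributed datacenters," *IEEE/ACM Trans. Networking* 26(2), 2018.

[3] Z. Luo and C. Wu, "An online algorithm for VNF service chain scaling in datacenters," *IEEE/ACM Trans. Networking* 28(3), 2020.

[4] M. Khare and N. E. Young, "Caching with rental cost and zapping," arXiv:1208.2724.

[5] I. Doron-Arad and J. Naor, "Non-linear paging," arXiv:2404.13334.

[6] A. Karlin, M. Manasse, L. McGeoch and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica* 11, 1994.

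[7] N. Bansal, N. Buchbinder and J. Naor, "A primal-dual randomized algorithm for weighted paging," *J. ACM* 59(4), 2012.

[8] S. Albers and J. Quedenfeld, "Optimal algorithms for right-sizing data centers," arXiv:1807.05112.

[9] P. Raghavan and M. Snir, "Memory versus randomization in on-line algorithms," *IBM J. Res. Dev.* 38(6), 1994.

[10] E. Eisenberg and D. Gale, "Consensus of subjective probabilities: the pari-mutuel method," *Ann. Math. Statist.* 30, 1959.

[11] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, "Universal approximations for TSP, Steiner tree, and set cover," STOC, 2005.

[12] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Programming* 134, 2012.

## Appendix A: Proof of Theorem 2

Let $\mathcal W=\{w\in\mathbb R_{\ge0}^{I\times S}:\sum_iw_{is}\le B\text{ for all }s\}$. For $w\in\mathcal W$, put $w_i=\eta/I+\sum_sw_{is}$, and let $p(w)$ maximize $\prod_ip_i^{w_i}$ over $mP$. The maximizer is positive, since $P$ contains a positive vector. It is unique by strict concavity of the logarithm. As the unique maximizer of a jointly continuous function on a compact set, it is continuous in $w$.

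Set $\pi_i=w_i/p_i$, $\pi_{is}=w_{is}/p_i$ and $\rho_{is}=a_{is}/p_i$. First-order optimality gives $\langle\pi,mv-p\rangle\le0$ for all $v\in P$. Since $\langle\pi,p\rangle=\sum_iw_i\le SB+\eta$, inequality (3) holds for every $w$.

Let $F(w)$ be the convex set of all $w'\in\mathcal W$ with
$$\sum_{j:\,\tau_j(w)\ge\tau_i(w)}w'_{js}\,\rho_{js}(w)\ge g(\rho_{is}(w))\quad\text{for all }i,s.$$

*The set $F(w)$ is nonempty.* List the types used by chain $s$ as $i_1,\dots,i_\ell$, in nonincreasing order of patience. Let $r_0=0$ and $r_k=\max(\rho_{i_1s},\dots,\rho_{i_ks})$. Put
$$w'_{i_ks}=\frac{g(r_k)-g(r_{k-1})}{r_k},$$
and set the other entries to zero. The budget condition gives $w'\in\mathcal W$. If $w'_{i_ks}>0$, then $r_k=\rho_{i_ks}$. So the terms for $i_1,\dots,i_k$ telescope to $g(r_k)\ge g(\rho_{i_ks})$. For a type not used by $s$, the right side is $g(0)=0$.

*The graph of $F$ is closed.* Let $w^n\to w$. Strict inequalities between patiences at $w$ persist near $w$. Hence each summation range at $w^n$ is eventually contained in the corresponding range at $w$. All terms are nonnegative and continuous, so the inequalities pass to the limit.

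Kakutani's theorem states that a correspondence from a compact convex subset of Euclidean space to itself has a fixed point if it has nonempty convex values and a closed graph. A fixed point $w\in F(w)$ satisfies (4). ∎

## Appendix B: Proof of Theorem 3

Busy units contribute $1$ each, so $y_i\ge n_i$. The stated invariants follow.

We have $\mathbb E\lfloor y+\zeta\rfloor=y$, and $\lfloor y+\zeta\rfloor$ is nondecreasing in $y$. So the expected cost of $x$ equals the cost of $y$. This is at most the sum of the costs of the contributions $G_{ij}=G(\text{age of }(i,j))$.

Consider a gap of $(i,j)$ in which the age grows from $0$ to $A$. Split $\varphi_i\int_0^AG$ according to the step that caused the aging.

- The part from Step 1 covers the operational cost. Indeed, $G$ is decreasing and $\varphi_i/\Delta_i=\phi_i$, and no cost is paid in a slot where the age reaches $1$.
- The part from Step 2 equals $\pi_i\int_{\rm gap}G_{ij}\,d\Theta$.

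The deployment that ends the gap costs $\varphi_i(1-G(A))$. By (1), the gap costs at most
$$\gamma\varphi_iA-\pi_i\int_{\rm gap}G_{ij}\,d\Theta .$$
The last gap is charged the first deployment $\varphi_i$, and obeys the same bound with $A$ replaced by $1$.

For an unkept gap we use $A\le1$. For a kept gap of $d$ slots we use $\varphi_iA\le\phi_id+\pi_i\int_{\rm gap}d\Theta$. A busy slot costs $\phi_i$. Comparing with (2), the total cost is at most
$$\gamma\,\mathrm{OPT}+\int\sum_{(i,j)\text{ in a gap}}\pi_i\big(\gamma\cdot\mathbf 1[(i,j)\text{ held}]-G_{ij}\big)\,d\Theta .$$

A unit outside a gap is either busy, and hence held, or has never been busy and has $G_{ij}=0$. Its term is nonnegative, so we may extend the sum to all units. The integrand then becomes $\gamma\langle\pi,z\rangle-\langle\pi,y\rangle$. By (3), this is nonpositive whenever the clock runs. ∎

## Appendix C: Proof of Theorem 4

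*Feasibility.* Fix a type $i$ of chain $s$ and write $a_i=a_{is}$. For $\theta\ge0$, let $A_i(\theta)$ be the age of an imaginary unit of type $i$ that is busy exactly when $\alpha^s(t)>\theta$. This age is nondecreasing in $\theta$ and equals $1$ for $\theta\ge U$. Put
$$\bar\alpha_i=\int_0^\infty G(A_i(\theta))\,d\theta\le U .$$
The real unit $(i,j)$ has age $A_i((j-1)/a_i)$. Comparing a monotone sum with its integral gives
$$a_i\bar\alpha_i\le y_i\le a_i\bar\alpha_i+1 .$$

Suppose type $j$ belongs to the same chain and $\tau_j\ge\tau_i$. Since $\Delta_j=\Delta_i$, we have $A_j\le A_i$ pointwise, and so $\bar\alpha_j\ge\bar\alpha_i$. By (4),
$$o_s\ge\sum_{j:\,\tau_j\ge\tau_i}\pi_{js}a_{js}\bar\alpha_j\ge\bar\alpha_i\Big(1-\frac{p_i}{a_i}\Big)\ge\bar\alpha_i-\frac{Up_i}{a_i}.$$
Therefore $x_i\le y_i+1\le Up_i+2+a_io_s$. By Lemma 1, at least this many positions are available.

*Cost.* The filled positions of each type form a prefix of a fixed list. A position filled in two consecutive slots stays on the same server. So no instance moves, and exactly $[x_i(t)-x_i(t-1)]^+$ instances are launched in slot $t$. Theorem 3 gives the ratio.

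*Servers.* There are at most $mU+3I$ permanent servers. The number of overflow servers is at most $\sum_so_s+I\le\gamma hU+I$. Take $m=\sqrt{\gamma(D/2+\eta)}$, so that $\gamma h=m$. The total is at most $2mU+4I$. Since $\sqrt{2\gamma}<1.78$, a small enough $\eta$ gives the claim. ∎

## Appendix D: Proof of Theorem 5

*Servers and feasibility.* The algorithm uses at most $(m+1)U+I+mU\le(2m+2)U$ servers. Since $SB\ge1$, this is at most $16\sqrt{SB/\epsilon}\,U$.

Suppose no type is short. Type $i$ has at least $Up_i+\frac US\sum_sa_{is}$ permanent positions. These cover the exposed chains and the chains with $\alpha^s\le U/S$. Every other chain using $i$ has a usable cell with $\theta^k_s\ge\alpha^s$, and that cell has at least $\sum_{s'}\theta^k_{s'}a_{is'}$ positions. The number of usable positions is thus an integer that is at least $\sum_sa_{is}\alpha^s$, so Step 3 succeeds.

*Potential.* Let the optimum move first in each slot, and define
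$$\Phi=\sum_{j,s:\,a_{js}>0}\pi_{js}a_{js}\int_0^{2z_j/a_{js}}\big(\tau_j-H_s(\theta)\big)^+d\theta+\frac18\sum_k\sigma_k\tau(k).$$
It starts at zero and is nonnegative. We examine the three events that change it.

**The optimum moves.** Raising $z_j$ by one raises $\Phi$ by at most $2\tau_j\sum_s\pi_{js}\le2\varphi_j$. Lowering $z_j$ does not raise it. The total increase is at most $2\,\mathrm{OPT}$.

**Cell $k$ opens for type $i$.** We claim there is a set $X$ of chains exposed for $i$, each with $\theta^k_s=2\alpha^s$, such that
$$\sigma_k\le4\sum_{s\in X}\alpha^sg(a_{is}/p_i).\tag{5}$$
In the first case of Step 1(a), take $X=\{s\}$. Then $\sigma_k\le2\alpha^s+L\le3\alpha^s$, because $\alpha^s>U/S\ge L$. In the second case, let $X$ consist of all chains exposed for $i$. There are at most $\kappa$ of them, and each has $g(a_{is}/p_i)\ge a_{is}/p_i-1/(2\kappa)$. Since $i$ is short and $\alpha^s\le U$, the sum in (5) exceeds $U/2$. As $\sigma_k=2U$, the claim follows.

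For $s\in X$ and $\theta\in[\alpha^s,2\alpha^s]$, the value $H_s(\theta)$ rises from at most $\tau(k)/2$ to $\tau(k)$. This interval lies in the range of integration, because $z_j\ge a_{js}\alpha^s$. On it, the integrand falls by at least $\tau(k)/2$ for every $j$ with $\tau_j\ge\tau_i$. No integrand rises. By (4) and (5), the first part of $\Phi$ falls by at least $\sigma_k\tau(k)/8$. Hence $\Phi$ does not rise.

**A cell is evicted.** Condition on the past and put $Z=\sum_k1/\tau(k)$. A positive value $H=H_s(\theta)$ can fall only if one fixed cell attaining it is evicted. This has probability $1/(ZH)$, and the fall is at most $H$. So the first part of $\Phi$ rises in expectation by at most $2\langle\pi,z\rangle/Z\le2hU/Z$. The second part falls in expectation by $\sum_k\sigma_k/(8Z)\ge mU/(8Z)$. With $m=48h/\epsilon$ and $\epsilon\le1$, the expected decrease of $\Phi$ is at least $4hU/(\epsilon Z)$.

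Sum these bounds over the first $N$ events and let $N$ grow. We obtain
$$\mathbb E\sum_{\rm evictions}\frac{2hU}Z\le\epsilon\,\mathrm{OPT}.\tag{6}$$
There are never more than $mU+1$ cells, so $Z$ is bounded. By (6), the number of evictions is almost surely finite. Only boundedly many cells can open without an eviction, so Step 1 terminates almost surely.

*Cost of evictions.* Let $x_i$ be the algorithm's current number of type-$i$ instances. The *loss* of an eviction is the resulting decrease of $\sum_i\varphi_i\min(x_i,z_i)$. Fix any $\min(x_i,z_i)$ instances of type $i$. The minimum falls by at most the number of these that are destroyed, and each is destroyed with probability at most $1/(Z\hat\tau_i)\le2/(Z\tau_i)$. The expected loss is therefore at most $2\langle\pi,z\rangle/Z\le2hU/Z$. By (6), the total expected loss is at most $\epsilon\,\mathrm{OPT}$.

*Remaining cost.* Call unit $(i,j)$ *present* when $j\le x_i$. A unit becomes present only in Step 3 of a slot in which it is busy. In a gap, it stays present for at most $\xi\Delta_i$ slots. So an unkept gap costs at most $\varphi_i(1+\mathbb E\xi)=\gamma\varphi_i$ in expectation.

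Consider a kept gap of $d$ slots. If $d\le\xi\Delta_i$, Step 2 does not remove the unit. Any redeployment then follows an eviction that removed the unit while it was held, and is paid for by the loss. With $A=\min(1,d/\Delta_i)$, the remaining expected cost of the gap is at most
$$\phi_i\,\mathbb E\min(d,\xi\Delta_i)+\varphi_i\Pr[\xi\Delta_i<d]=\varphi_i\Big(\int_0^AG+1-G(A)\Big)\le\gamma\phi_id .$$
Adding the busy slots and comparing with (2), the total expected cost is at most $(\gamma+\epsilon)\,\mathrm{OPT}$. ∎

## Appendix E: Proof of Theorem 6

*The system.* Index $K^2$ of the chains by pairs $(j,v)\in[K]^2$. Each remaining chain has one private type and receives no traffic. Fix a prime $q>K$ and an integer $\Delta\ge2$. Chain $(j,v)$ has $q^2$ equally loaded types $(j,v,\omega)$, one for each point $\omega\in\mathbb F_q^2$. All types have $\phi_i=1$ and $\varphi_i=\Delta$.

We use the standard Reed–Solomon family of sets with small intersections. For $f\in[K]^K$ and $b\in\mathbb F_q$, define
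$$\Gamma_{f,b}=\Big\{\Big(x,\ b+\sum_{j=1}^Kf_jx^j\Big):x\in\mathbb F_q\Big\},\qquad Y_{f,b}=\{(j,f_j,\omega):j\in[K],\ \omega\in\Gamma_{f,b}\}.$$
For fixed $f$, the $q$ curves $\Gamma_{f,b}$ partition the plane. Curves with different indices $(f,b)$ share at most $K$ points.

Give each type a private resource that limits it to one instance per server. For every set $X$ of types $(j,v,\omega)$ that lies in no $Y_{f,b}$, add a resource of capacity $|X|-1$, of which each member of $X$ consumes one unit. On these types, the patterns are then exactly the subsets of the sets $Y_{f,b}$.

*The input.* Let $N=\lfloor U/q\rfloor$ and $Q=Kq^2N$. A chain that is *on* requires $N$ instances of each of its types, and a chain that is *off* requires none. A round has three phases.

1. Draw $f$ uniformly from $[K]^K$. In slot $j=1,\dots,K$, exactly the chains $(1,f_1),\dots,(j,f_j)$ are on.
2. In each following slot, independently, these $K$ chains are all on with probability $1/\Delta$, and all off otherwise. Stop after $\Delta$ consecutive off slots.
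3. Append $\Delta$ more off slots.

Put $\lambda=1-1/\Delta$ and $J=\lambda^{-\Delta}$. Phase 2 consists of independent *trials*, each ending at an on slot or after $\Delta$ off slots. The expected number of trials is $J$, and a trial has expected length $\Delta(1-\lambda^\Delta)$. By Wald's identity, the phase has expected length $\Delta(J-1)$.

*Offline cost.* Use $N$ servers with pattern $Y_{f,b}$ for each $b$, from the first slot until the last on slot. This takes $qN\le U$ servers and $Q$ instances. The last $\Delta$ slots of Phase 2 are not paid for, so the expected cost of a round is
$$Q\big(\Delta+K+\Delta(J-1)-\Delta\big)=Q\big(K+\Delta(J-1)\big).\tag{7}$$

*Online cost in Phase 1.* Fix a deterministic algorithm with at most $\beta U$ servers. Every removed instance was once deployed, so it suffices to count operational cost plus $\Delta$ per removal.

In slot $j$, mark $N$ of the algorithm's instances of each type of chain $(j,f_j)$. A mark disappears when its instance is removed. Say that a server *guesses* step $j$ if its marks after slot $j-1$ involve more than $K$ points, and the unique curve $\Gamma_{f',b}$ through those points has $f'_j=f_j$. Since $f_j$ is independent of the past, this has probability at most $1/K$.

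A server gains at most $q$ marks in a step. Suppose it gains marks in step $j$ without guessing. Its new content lies in some $Y_{f'',b''}$ with $f''_j=f_j$. If its surviving older marks involved more than $K$ points, the old and new curves would coincide, which would be a guess. So at most $K^2$ older marks survive, and the server now has at most $q+K^2$ marks.

It follows that each server ends the phase with at most $q+K^2+q\cdot\#\{\text{guesses}\}$ marks. In expectation this is at most $2q+K^2$. In total $Q$ marks were placed, so the expected number of removals is at least $\mu Q$, where
$$\mu=1-\frac{\beta U(2q+K^2)}{Kq^2N}.$$

*Online cost in Phases 2 and 3.* At the start of a trial, the algorithm has at least $Q$ instances. Fix one, and let $d$ be the number of slots for which it would be kept if the chains stayed off. If $d<\Delta$, its expected charge in the trial is at least
$$\sum_{l=1}^d\lambda^l+\Delta\lambda^{d+1}=\Delta-1.$$
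If $d\ge\Delta$, it enters Phase 3 with probability $\lambda^\Delta$. There it is either removed or operated for $\Delta$ slots. Its expected charge is then at least $\sum_{l=1}^\Delta\lambda^l+\Delta\lambda^\Delta\ge\Delta-1$. Hence, from any starting state, the expected charge of a round is at least
$$Q\big(\mu\Delta+(\Delta-1)J\big).\tag{8}$$

*Conclusion.* As $\Delta\to\infty$, we have $J\to e$, and the ratio of (8) to (7) tends to $(e+\mu)/(e-1)$. Taking $q$ large and then $U$ large brings $\mu$ arbitrarily close to $1-2\beta/K$, uniformly over $\beta\le K/2$. Averaging over deterministic algorithms extends the bound to randomized ones. Repeating independent rounds makes any additive constant negligible. ∎
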